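\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\tr}{^{\sf T}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{The Price of Uncoordinated Dual Step-Sizes in DISA and Other Fixed-Parameter Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study whether the Dual Inexact Splitting Algorithm (DISA) can dispense with globally coordinated step-sizes, a question left open by Guo, Shi, Yang, and Cao. Convergence survives local tuning, but the rate does not. We consider smooth problems with a fixed condition number whose local smoothness constants lie in $[1,L]$, where $L$ is unknown to the agents. Our algorithms are anonymous linear methods with time-invariant parameters and one broadcast vector per iteration. Suppose that such a method is tuned from a neighborhood of fixed radius and, like DISA, converges on all networks and all solvable convex problems. We prove that its worst-case time constant on one fixed network is $\Omega(L)$, for every radius and every finite memory. A locally tuned DISA attains $O(L)$, and global coordination gives $O(1)$. If instead each agent knows only its own constant, together with bounds on the network size, spectral gap, and condition number, then the optimal time constant with $D\ge2$ stored vectors is $\Theta(L^{1/(D-1)})$. It is attained by a new cascade of uncoordinated dual updates. Under a spectral regularity assumption, a polynomially slow mode persists with any fixed number of messages per iteration.
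\end{abstract}

\section{Introduction}
We consider $m$ agents on a network that cooperate to solve
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\big(f_i(x)+g_i(U_ix)\big).
\end{equation}
Agent $i$ holds a convex $L_i$-smooth function $f_i$, a proper closed convex function $g_i$, and a matrix $U_i$. Guo, Shi, Yang, and Cao \cite{DISA} solve \eqref{P} by DISA, which broadcasts one vector per iteration and converges when
\begin{equation}\label{cond}
0<\tau_i<2/L_i,\qquad 0<\tau_i\beta<1 .
\end{equation}
Neither the network nor $\|U_i\|$ appears in \eqref{cond}. However, all agents must use the same dual step-size $\beta$. The conclusion of \cite{DISA} asks whether uncoordinated dual step-sizes can remove this prior agreement. Two examples show the difficulty.

\begin{example}\label{ex1}
Let agent $i$ replace $\beta$ by its own $\beta_i$ when it updates its consensus multiplier $\lambda_i$. The iteration then conserves $\sum_i\lambda_i/\beta_i$ instead of $\sum_i\lambda_i$. Its limit, if there is one, minimizes $\sum_i\beta_i^{-1}(f_i+g_i\circ U_i)$, which is the wrong objective.
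\end{example}

\begin{example}\label{ex2}
Let two agents with $L_i=L\gg1$ be joined by a long path of agents with $L_i=1$. Dual step-sizes attached to the edges preserve the objective. But the middle agents cannot see $L$, so they take steps of order one, while the optimal multipliers can be of order $L$.
\end{example}

Example \ref{ex2} suggests a slowdown of order $L$. One might hope to reduce it by momentum, by more memory, or by letting the two outer agents amplify their messages. We determine how much such changes can achieve.

Earlier work on uncoordinated step-sizes gives sufficient conditions for convergence. NIDS \cite{NIDS} has local primal steps and one shared parameter, as DISA does. Gradient tracking tolerates different steps at different agents under a bound involving global constants \cite{Xu,Uribe}. The methods in \cite{DPGA,TriPD} use edge parameters on which neighbors agree. Adaptive methods such as \cite{Adaptive} revise their steps during the run. On the side of lower bounds, those in \cite{Scaman,Yarmoshik} apply also to globally tuned algorithms, so they do not measure the value of coordination. We know of no earlier lower bound that does.

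We work with linear methods whose parameters are constant in time, as in \cite{SCLI,VanScoy}. Let $L_i\in[1,L]$, and keep the network and the condition number fixed. The time constant $T$ is, asymptotically and up to a constant factor, the number of iterations per digit of accuracy. Our results are as follows.

\begin{enumerate}
\item Consider anonymous methods with one broadcast vector per iteration that are tuned from neighborhoods of a fixed radius. If such a method converges on all networks and all solvable convex problems, then $T=\Omega(L)$, however many vectors it stores (Theorem \ref{T1}). DISA with edge step-sizes has $T=O(L)$ on smooth strongly convex problems (Proposition \ref{P1}). Its dependence on $L$ is therefore optimal in this class.
\item Suppose that such a method is tuned from $L_i$ alone, but needs to work only for smooth problems with given bounds on the network size, spectral gap, and condition number. With $D\ge2$ stored vectors, the best time constant is $\Theta(L^{1/(D-1)})$ (Theorems \ref{T2} and \ref{T4}). Four vectors already improve on the square root that one expects from momentum.
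\item Allow identifiers, full knowledge of the network, and any fixed number of messages per iteration. If the constants $L_j$ are known only locally and the spectrum is regular, a polynomially slow mode remains (Theorem \ref{T3}).
\end{enumerate}

The lower bounds start from the observation that exactness fixes the leading coefficient of each agent's transfer function at $z=1$. Van Scoy and Lessard \cite{VanScoy} showed, for agents with common parameters, that an exact method contains a second-order consensus estimator. Lemma \ref{L1} is a quantitative counterpart for agents with different parameters. We combine it with two known ideas from control: consensus of order at least three loses stability on poorly connected graphs \cite{Tegling}, and low-frequency gains determine integrated errors \cite{Middleton}. The new algorithm builds on weighted consensus with node-dependent gains \cite{OSM}. Its analysis uses a small-gain argument in exponentially weighted norms, a tool brought to distributed optimization in \cite{DIGing}.

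Section \ref{S2} gives the model and a locally tuned DISA. Section \ref{S3} contains the lower bounds, Section \ref{S4} presents the cascade, and Section \ref{S5} concludes. All proofs are in the appendices.

\emph{Notations and preliminaries:} The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|x\|_A^2=\langle x,Ax\rangle$. The vector of ones is $\one$, and $A^\dagger$ is the pseudoinverse. Matrices of order $m$ act blockwise on $(\mathbb R^n)^m$. Positive constants $c,C$ may change from line to line and never depend on $L$ or on the $L_i$. In lower bounds they may depend on the method. For rational functions, $A\sim B$ means $A(z)/B(z)\to1$ as $z\to1$. The transform of a sequence is
\[
\hat x(z)=(1-z^{-1})\sum_{k\ge0}x^kz^{-k}.
\]
If $x^k\to x^*$, then $\hat x(z)\to x^*$ as $z\downarrow1$ by Abel's theorem. If $\hat x$ is rational and has a pole at $z_0$, then $\limsup_k|x^k|^{1/k}\ge|z_0|$.

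\section{DISA with Local Dual Step-Sizes}\label{S2}
\subsection{Problem Statement}
A network is a connected undirected graph with a symmetric stochastic matrix $W$ that is positive exactly on the edges and the diagonal. Put $V=\frac12(I-W)$, so that $0\preceq V\preceq I$. The \emph{gap} is the second smallest eigenvalue of $V$. Agent $i$ is given an upper bound $L_i$ on the Lipschitz constant of $\nabla f_i$.

Rates are measured on the class $\mathcal P(L,\kappa)$. It consists of the problems \eqref{P} without composite terms for which $1\le L_i\le L$ and $\sum_if_i$ is $(\max_iL_i/\kappa)$-strongly convex, where $\kappa\ge1$. Our slow instances are the \emph{elementary problems}
\begin{equation}\label{elem}
n=1,\qquad f_i(x)=\tfrac{L_i}2(x-c_i)^2,\qquad L_i\ge1,
\end{equation}
which have $\kappa=1$.

A method \emph{converges} on a problem if all estimates $x_i^k$ tend to a common minimizer. When the minimizer $x^*$ is unique, the \emph{time constant} is
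\[
T=\frac1{1-\varrho},\qquad \varrho=\limsup_{k\to\infty}\max_i|x_i^k-x^*|^{1/k},
\]
with $T=\infty$ if $\varrho\ge1$.

\begin{defn}\label{D1}
In a \emph{fixed-parameter method with memory $D$}, each agent stores $D$ vectors of $\mathbb R^n$ between iterations. They are initially zero, and $x_i^k$ is a linear combination of them. An iteration is a fixed finite list of operations of three kinds: forming linear combinations, evaluating $\nabla f_i$ or $\prox_{tf_i}$, and sending vectors to neighbors. The scalars involved are the \emph{parameters}. They do not depend on $k$, and they depend on the functions only through the constants $L_j$.

The method is \emph{single-broadcast} if an iteration has one communication round, in which each agent sends one vector $p_i$ to all its neighbors.
\end{defn}

\begin{defn}\label{D2}
For $r\ge1$, the \emph{view} of agent $i$ is the subgraph induced by the agents within distance $r$ of $i$, rooted at $i$ and labeled by the weights $W_{jl}$ and the constants $L_j$.

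A single-broadcast method is \emph{$r$-local} if each agent obtains its parameters from its view by one common rule. Agents are anonymous, so neighbors exchanged by an automorphism of the view receive equal coefficients.

A single-broadcast method is \emph{private} if the common rule uses $L_i$ alone and received vectors enter only through $\sum_jW_{ij}p_j$.
\end{defn}

The rules are arbitrary functions and need not be continuous. One rule must serve all values of $L$, which expresses that no upper bound on the constants has been agreed on. On smooth problems, DISA and NIDS can be written as single-broadcast methods with $D=2$.

\subsection{Algorithm Development}
Let agent $i$ choose $\tau_i$ and $\beta_i$ with
\begin{equation}\label{cond2}
0<\tau_i<2/L_i,\qquad 0<\tau_i\beta_i<1 .
\end{equation}
Set $\beta_{ij}=\min\{\beta_i,\beta_j\}$ and $S_i=2\tau_iI+\frac{\tau_i}{1-\tau_i\beta_i}U_iU_i\tr$. Starting from $\lambda_i=0$, \emph{local DISA} iterates
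\begin{equation}\label{LD}
\begin{aligned}
\bar x_i&=x_i-\tau_i\big(\nabla f_i(x_i)+\lambda_i+U_i\tr y_i\big),\\
\bar w_i&=\prox_{\tau_ig_i}(w_i+\tau_iy_i),\\
\lambda_i^+&=\lambda_i+\tfrac12\textstyle\sum_j\beta_{ij}W_{ij}(\bar x_i-\bar x_j),\\
y_i^+&=y_i+S_i^{-1}(U_i\bar x_i-\bar w_i),\\
x_i^+&=x_i-\tau_i\big(\nabla f_i(x_i)+\lambda_i^++U_i\tr y_i^+\big),\\
w_i^+&=\prox_{\tau_ig_i}(w_i+\tau_iy_i^+).
\end{aligned}
\end{equation}
Without composite terms, $w_i$ and $y_i$ are absent. The use of edge parameters is borrowed from \cite{DPGA,TriPD}. We record its consequences as a benchmark for the lower bounds.

\begin{prop}\label{P1}
\begin{enumerate}
\item Suppose that \eqref{cond2} holds and that the KKT system of \eqref{P} has a solution. Then \eqref{LD} converges on every network.
\item With $\tau_i=1/L_i$ and $\beta_i=L_i/2$, it has $T\le CL$ on $\mathcal P(L,\kappa)$, where $C$ depends only on $m$, the gap, and $\kappa$.
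\item If every agent uses $\max_jL_j$ in place of $L_i$ in part 2, then $T\le C$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{AP1}.
\end{IEEEproof}

\subsection{Discussion}
Part 1 answers the question of \cite{DISA} as far as convergence is concerned. Parts 2 and 3 differ by a factor $L$, and Table \ref{Tab} shows how much of this factor can be removed.

\begin{table}[!t]
\renewcommand\arraystretch{1.3}
\centering
\caption{Optimal Dependence of $T$ on $L$ for Single-Broadcast Fixed-Parameter Methods with Memory $D\ge2$}
\label{Tab}
\begin{tabular}{lll}
\hline
\textbf{Tuned from}&\textbf{Must converge on}&$T$\\
\hline
$\max_jL_j$&all networks, convex problems&$\Theta(1)$\\
view of radius $r$&all networks, convex problems&$\Theta(L)$\\
$L_i$ alone&bounded size, gap, and $\kappa$&$\Theta(L^{1/(D-1)})$\\
\hline
\end{tabular}
\end{table}

\begin{rmk}
The agents can learn $\max_jL_j$ by flooding, in as many rounds as the diameter. Our lower bounds do not say that this is expensive. They say that fixed linear dynamics cannot replace it. Time-varying and adaptive step-sizes are outside Definition \ref{D1}.
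\end{rmk}

\section{Lower Bound Analysis}\label{S3}
\subsection{Cells and Their Transfer Functions}
For an $r$-local method we use the \emph{necklace} $\mathcal G_M$, where $M\ge2r+2$ is even. It consists of $M$ disjoint paths of $r+2$ agents, called \emph{cells}. The two ends of a cell are its \emph{hub} and its \emph{tip}. The hubs are joined in a cycle, and every edge has weight $1/4$. A cell has a \emph{load} $b\in\mathbb R$ and one of the following types.
\begin{itemize}
\item \emph{Type $L\ge1$.} The tip has $L_i=L$ and $f_i=\frac L2x^2-bx$. The other agents have $L_i=1$ and $f_i=\frac12x^2$.
\item \emph{Type $0$.} All agents have $L_i=1$. The tip has $f_i=-bx$, and the others have $f_i=0$.
\end{itemize}
The total curvature of a cell is $h_L=L+r+1$ or $h_0=0$. Put $N=(r+2)D$, and let $\Delta$ be the unweighted Laplacian of the cycle.

For a private method, a cell is a single agent, which serves as both hub and tip. In this case $h_L=L$, $h_0=0$, $N=D$, and $\Delta=I-W$.

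The \emph{test networks} are the necklaces in the first case, and the two-agent networks with $W_{12}\in[\frac14,\frac12]$ in the second.

No agent of a necklace sees the tip of another cell or can detect $M$. Each hub also treats its two neighbors on the cycle alike. Hence, in both cases, a cell is a linear system with $N$ states whose matrices depend only on its type $a$. Its only input from the other cells is $u_j=(\Delta p)_j$, where $p$ is the vector of messages of the hubs. The message and the estimate of hub $j$ therefore satisfy
\begin{equation}\label{cell}
\hat p_j=-G_a\hat u_j+H_ab_j,\qquad \hat x_j=-J_a\hat u_j+E_ab_j .
\end{equation}
These four rational functions have a common denominator of degree $N$ and numerators of degree at most $N$, and $G_a(\infty)=0$.

Suppose that all cells have type $a$ and that $\Delta b=\nu b$. If $\nu=0$, then \eqref{cell} gives $\hat x=E_ab$. If $\nu>0$, it gives
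\begin{equation}\label{mode}
\hat x=X_{a,\nu}\,b,\qquad X_{a,\nu}=E_a-\frac{J_aH_a}{1/\nu+G_a}.
\end{equation}

The first lemma shows that exactness determines the behavior of $G_L$ at $z=1$ for all $L$ simultaneously.

\begin{lem}\label{L1}
Suppose that the method converges on the test networks whenever no cell has type $0$. Then there are an integer $\ell\ge1$ and a real $\gamma\ne0$ such that
\begin{equation}\label{lead}
G_L\sim h_LJ_LH_L\sim\frac{\gamma}{h_L}(z-1)^{-\ell}\quad\text{for every }L\ge1 .
\end{equation}
Suppose that it also converges when cells of types $0$ and $1$ alternate. Then $G_0$ has a pole of order at least $\ell+1$ at $z=1$, and $J_0H_0\not\equiv0$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{AL1}.
\end{IEEEproof}

The small coefficient in \eqref{lead} produces a slow mode. The method can hide this mode from its estimates only for boundedly many eigenvalues of the network.

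\begin{lem}\label{L2}
Suppose that \eqref{lead} holds, and let $\mathcal S\subset(0,\infty)$ be finite. There is $C$ such that, for every $L\ge1$ and all but at most $3N+1$ values $\nu\in\mathcal S$, the function $X_{L,\nu}$ has a pole within distance $CL^{-1/\ell}$ of $1$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{AL2}.
\end{IEEEproof}

It remains to bound $\ell$.

\subsection{Local Methods}
\begin{thm}\label{T1}
Consider an $r$-local method with memory $D$, and put $M=6(r+2)D+6$.
\begin{enumerate}
\item Suppose that the method converges, on every network, for every scalar convex quadratic problem that has a minimizer. Then there is $c>0$ such that, for every $L\ge1$, some elementary problem on $\mathcal G_M$ with $L_i\in\{1,L\}$ and $|c_i|\le1$ has
\[
T\ge cL\qquad\text{and}\qquad\sum_{k\ge0}\max_i|x_i^k-x^*|\ge cL .
\]
\item Suppose only that the method converges on every network for every elementary problem. Then, for every $L\ge1$, some problem of the same form has $T\ge c\sqrt L$.
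\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{AT1}.
\end{IEEEproof}

Local DISA with the steps of Proposition \ref{P1}(2) satisfies the hypothesis of part 1 with $r=1$ and $D=2$. Thus no larger radius or memory improves its order in $L$. The bound on the summed error shows that the loss is not confined to a mode of negligible amplitude.

\subsection{Private Methods}
A method designed for a bounded family of networks escapes Theorem \ref{T1}. Its memory then becomes the limiting resource.

\begin{thm}\label{T2}
Suppose that a private method with memory $D$ converges on $\mathcal P(L,1)$ for every $L\ge1$, on all networks with at most three agents and gap at least $1/4$. Then $D\ge2$. Moreover, there is $c>0$ such that, for every $L\ge1$, some elementary problem with $(L_1,L_2,L_3)=(L,L,1)$ on one of these networks has
\[
T\ge cL^{1/(D-1)} .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{AT2}.
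\end{IEEEproof}

\subsection{Methods with Several Messages}
The next result drops anonymity and the single broadcast. On an elementary problem, a fixed-parameter method is an affine iteration in $\mathbb R^{mD}$. Let $A$ be its linear part. Conserved quantities, such as $\sum_i\lambda_i$ in DISA, give $A$ the eigenvalue $1$.

\begin{thm}\label{T3}
Fix a network, an integer $r\ge0$, and a set $\mathcal I$ of $q\ge2$ agents at pairwise distance greater than $2r$. Consider a fixed-parameter method with memory $D$. The parameters of agent $i$ may depend on $i$, on the whole network, and on the constants $L_j$ within distance $r$ of $i$.

Suppose that, for all elementary problems with $L_i=1$ outside $\mathcal I$, the method converges, the spectrum of $A$ lies in the closed unit disc, and the algebraic multiplicity of the eigenvalue $1$ is the same (possibly zero). If $L_i=L$ on $\mathcal I$, then the other eigenvalues, counted with multiplicity, satisfy
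\[
\prod_{\mu\ne1}|1-\mu|\le CL^{1-q}.
\]
In particular, for large $L$, one of them lies within distance $CL^{-(q-1)/(mD)}$ of $1$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{AT3}.
\end{IEEEproof}

\begin{rmk}
Theorem \ref{T3} concerns the iteration matrix, whereas Theorems \ref{T1} and \ref{T2} concern the estimates produced from the zero start. Since it constrains only a product, it leaves room to spread the slowdown over several modes. The next section does this.
\end{rmk}

\section{Cascaded Dual Updates}\label{S4}
\subsection{Algorithm Development}
Take $\tau_i=1/L_i$ in DISA and consider the scaled multiplier $\lambda_i/L_i$. It moves with step $\beta/L_i$, and by Example \ref{ex1} this small step is what gives agent $i$ its correct weight. In a chain of $d$ integrators, the weight is instead determined by the product of the $d$ steps. Each step can then be of order
\[
\epsilon_i=L_i^{-1/d}.
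\]

Fix $d\ge1$, an upper bound $m$ on the number of agents, and a lower bound $\sigma\in(0,1]$ on the gap. Put
\[
a=\frac{\sigma}{40md},\qquad \alpha=a^4 ,
\]
and let $\omega>0$ be small. Agent $i$ stores $v_i,y_{i,1},\dots,y_{i,d}$, all initially zero, and iterates
\begin{equation}\label{casc}
\begin{aligned}
x_i&=v_i-(y_{i,1}+\dots+y_{i,d}),\\
y_{i,1}^+&=y_{i,1}+\tfrac{\epsilon_i}2\big(x_i-\textstyle\sum_lW_{il}x_l\big),\\
y_{i,j+1}^+&=y_{i,j+1}+\alpha^j\epsilon_i(y_{i,1}+\dots+y_{i,j}),\\
v_i^+&=v_i-\omega\epsilon_i\big(v_i-x_i+\nabla f_i(x_i)/L_i\big),
\end{aligned}
\end{equation}
where $1\le j<d$. This is a private method with memory $D=d+1$. It uses one gradient and one broadcast per iteration, and no agent learns the constant of another.

\subsection{Convergence Analysis}
Put $s=z-1$ and $\mathcal E=\diag(\epsilon_i)$. The first three lines of \eqref{casc} give $\hat x=P\hat v$, where
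\begin{equation}\label{PY}
P=(V+Y)^{-1}Y,\qquad Y_i=\frac s{\epsilon_i}\prod_{j=1}^{d-1}\frac{s}{s+\alpha^j\epsilon_i},
\end{equation}
and $Y=\diag(Y_i)$. Let $\pi_i=L_i/\sum_jL_j$, $\Pi=\one\pi\tr$, and $\epsilon=\min_i\epsilon_i$. The following lemma says that $x$ tracks the weighted average $\Pi v$, uniformly over all choices of the constants.

\begin{lem}\label{L3}
Let $\eta=a\alpha^d/2$. There is $C_0=C_0(m,\sigma,d)$ such that, for all choices of $L_i\ge1$, the rational matrix
\[
R(z)=\frac{(P(z)-\Pi)\,\mathcal E}{z-1}
\]
has no pole in $|z|\ge1-\eta\epsilon$ and satisfies $\|R(z)\|\le C_0$ there.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{AL3}.
\end{IEEEproof}

\begin{thm}\label{T4}
Let $\delta=1/(4m\kappa)$ and $\omega=\min\{\eta,\delta/(8\sqrt m\,C_0)\}$. Consider a network with at most $m$ agents and gap at least $\sigma$. For every $L\ge1$ and every problem in $\mathcal P(L,\kappa)$, the iterates of \eqref{casc} satisfy
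\[
|x_i^k-x^*|\le\frac3\delta\sqrt{\frac{2L^{1/d}}{\omega}}\,\big(1-\delta\omega L^{-1/d}\big)^kR_0,
\]
where $R_0=\max_j|x^*-\nabla f_j(x^*)/L_j|$. In particular, $T\le CL^{1/(D-1)}$ with $C=C(m,\sigma,\kappa,D)$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{AT4}.
\end{IEEEproof}

\begin{rmk}
For $m\ge3$, $\sigma\le1/4$, and any $\kappa\ge1$, Theorems \ref{T2} and \ref{T4} match for every $D\ge2$. The constants in Theorem \ref{T4} are large and grow quickly with $D$, so we make no claim about practical speed. The theorem does not cover composite terms.
\end{rmk}

\section{Conclusion}\label{S5}
DISA converges with dual step-sizes that only neighbors agree on, but its time constant can then grow linearly with the spread $L$ of the smoothness constants. No anonymous, locally tuned, single-broadcast method with fixed parameters and the same convergence guarantee does better. On smooth problems with known bounds on the network size, gap, and condition number, the optimal order for private methods with memory $D$ is $L^{1/(D-1)}$.

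Two questions remain. One is whether the linear lower bound holds with several messages per iteration. The other is whether the cascade extends to nonsmooth terms.

\appendices

\section{Proof of Proposition \ref{P1}}\label{AP1}
\begin{IEEEproof}
Let $\tilde V$ be the Laplacian with edge weights $\frac12\beta_{ij}W_{ij}$. From $|x_i-x_j|^2\le2|x_i|^2+2|x_j|^2$,
\begin{equation}\label{Vt}
\|x\|_{\tilde V}^2\le\sum_i\beta_i(1-W_{ii})|x_i|^2 .
\end{equation}

\emph{Part 1.} We use the following result of \cite{PDFP}; see also \cite[Theorem 1]{DISA}. Let $F$ be convex with a gradient whose Lipschitz constant is less than $2$, let $G$ be proper, closed, and convex, and let $\|B\|<1$. If $F(\mathbf x)+G(\mathbf x)+\langle\mathbf y,B\mathbf x\rangle$ has a saddle point, then the iteration
\begin{align*}
\bar{\mathbf x}&=\prox_G(\mathbf x-\nabla F(\mathbf x)-B\tr\mathbf y),\qquad \mathbf y^+=\mathbf y+B\bar{\mathbf x},\\
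\mathbf x^+&=\prox_G(\mathbf x-\nabla F(\mathbf x)-B\tr\mathbf y^+)
\end{align*}
converges to one.

Let $B_0(x,w)=(\tilde V^{1/2}x,(U_ix_i-w_i)_i)$ and $Q=\diag(I,S_1,\dots,S_m)$. Let $\Gamma$ multiply $(x_i,w_i)$ by $\tau_i$, and write $\lambda=\tilde V^{1/2}y_0$. In the variables $\Gamma^{-1/2}(x,w)$ and $Q^{1/2}(y_0,y)$, the iteration \eqref{LD} has the above form with $B=Q^{-1/2}B_0\Gamma^{1/2}$. The Lipschitz constant becomes $\max_i\tau_iL_i<2$. It remains to check that $B_0\tr Q^{-1}B_0\prec\Gamma^{-1}$.

We have $S_i=K_iK_i\tr$ with $K_i=[(1/\tau_i-\beta_i)^{-1/2}U_i,\,-\sqrt{2\tau_i}\,I]$. Since $K_i\tr S_i^{-1}K_i$ is an orthogonal projection,
\[
\|U_ix_i-w_i\|^2_{S_i^{-1}}\le\Big(\frac1{\tau_i}-\beta_i\Big)|x_i|^2+\frac{|w_i|^2}{2\tau_i}.
\]
Sum over $i$ and add \eqref{Vt}. The required strict inequality follows because $W_{ii}>0$.

\emph{Part 2.} Let $\Lambda=\diag(L_i)$ and $\bar L=\max_iL_i$, and let $\sigma$ be the gap. Then $\frac12V\preceq\tilde V\preceq\frac12\Lambda$. Put $K=\tilde V^\dagger-\Lambda^{-1}$. As quadratic forms on the range of $\tilde V$,
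\[
\Lambda^{-1}\preceq\tfrac12\tilde V^\dagger\preceq K\preceq(2/\sigma)I .
\]
Define $\xi_i=x_i-x^*$, $\zeta_i=\lambda_i+\nabla f_i(x^*)$, and $e_i=\nabla f_i(x_i)-\nabla f_i(x^*)$. The vector $\zeta$ lies in the range of $\tilde V$. With $u=\zeta^+-\zeta$, the iteration reads
\[
\xi-\Lambda^{-1}e=\xi^++\Lambda^{-1}\zeta^+,\qquad u=\tilde V(\xi^++\Lambda^{-1}u).
\]
The second identity gives
\[
2\langle\xi^+,\zeta^+\rangle=2\langle Ku,\zeta^+\rangle=\|\zeta^+\|_K^2-\|\zeta\|_K^2+\|u\|_K^2 .
\]
Cocoercivity gives $\|\xi-\Lambda^{-1}e\|_\Lambda^2\le\|\xi\|_\Lambda^2-\|e\|^2_{\Lambda^{-1}}$. Taking squared $\Lambda$-norms in the first identity, we obtain $\mathcal H^++\Theta^2\le\mathcal H$, where
\begin{align*}
\mathcal H&=\|\xi\|_\Lambda^2+\|\zeta\|_K^2,\\
\Theta^2&=\|e\|^2_{\Lambda^{-1}}+\|\zeta^+\|^2_{\Lambda^{-1}}+\|u\|_K^2 .
\end{align*}

Since $\Lambda\succeq I$, we have $|\xi-\xi^+|\le2\Theta$ and $|\Lambda^{-1}u|\le\Theta$. Also $\|\xi^++\Lambda^{-1}u\|_{\tilde V}^2=\|u\|^2_{\tilde V^\dagger}\le2\Theta^2$. Hence every $\xi_i$ is within $C\Theta$ of the mean $\bar\xi$. By strong convexity,
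\[
\frac{\bar L}\kappa|\bar\xi|\le\Big|\sum_i\nabla f_i(x^*+\bar\xi)\Big|\le\Big|\sum_ie_i\Big|+C\bar L\Theta\le C\bar L\Theta .
\]
Thus $\|\xi^+\|_\Lambda^2\le C\bar L\Theta^2$. Moreover, $\|\zeta^+\|_K^2\le(2\bar L/\sigma)\Theta^2$. It follows that $(1+1/(C\bar L))\mathcal H^+\le\mathcal H$, which gives $T\le CL$.

\emph{Part 3.} Dividing all functions and constants by $\bar L$ leaves the sequence $x^k$ unchanged. Now apply part 2 with $L=1$.
\end{IEEEproof}

\section{Proof of Lemma \ref{L1}}\label{AL1}
\begin{IEEEproof}
All limits are taken as $z\to1$. First let all cells have type $L\ge1$. If all loads equal $1$, then $x^*=1/h_L$, so $E_L\to1/h_L$. If $b\ne0$ and $\Delta b=\nu b$ with $\nu>0$, then the loads sum to zero and $x^*=0$. By \eqref{mode},
\[
\frac{J_LH_L}{1/\nu+G_L}\to\frac1{h_L}.
\]
The test networks provide two different values $\nu,\nu'$. Dividing the two limits gives $(1/\nu-1/\nu')/(1/\nu'+G_L)\to0$. Hence $G_L$ has a pole at $1$, and $G_L\sim h_LJ_LH_L$. Define $\ell$ and $\gamma$ by $G_1\sim(\gamma/h_1)(z-1)^{-\ell}$.

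Next, let cells of type $a$ with load $0$ alternate with cells of type $1$ with load $1$. By symmetry there are only two hub messages, $p$ and $p'$. The inputs are $u=-u'=\theta(p-p')$, where $\theta=2$ on a necklace and $\theta=W_{12}$ for two agents. Put $\Omega=1/\theta+G_a+G_1$. Solving \eqref{cell} gives $\hat u=-H_1/\Omega$, and therefore
\begin{equation}\label{alt}
\hat x=\frac{J_aH_1}{\Omega},\qquad \hat x'=E_1-\frac{J_1H_1}{\Omega}.
\end{equation}
Both expressions tend to $x^*=1/(h_a+h_1)$. Using $E_1\to1/h_1$ and $G_1\sim h_1J_1H_1$ in the second one, we get
\[
\frac{G_1}{1/\theta+G_a+G_1}\to\frac{h_a}{h_a+h_1}.
\]
For $a=L\ge1$, this means $G_L/G_1\to h_1/h_L$, which proves \eqref{lead}. For $a=0$, it means $|G_0/G_1|\to\infty$, so the pole of $G_0$ has order at least $\ell+1$.

For $a=0$, the first expression in \eqref{alt} shows that $J_0\not\equiv0$. Exchanging the two loads gives $J_1H_0/\Omega\to1/h_1$, so $H_0\not\equiv0$.
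\end{IEEEproof}

\section{Proof of Lemma \ref{L2}}\label{AL2}
\begin{IEEEproof}
We may assume $|\mathcal S|\ge2$. Write $G_L=\psi/\varphi$ with coprime polynomials of degree at most $N$, normalized by $\psi(1)=1$. By \eqref{lead},
\[
\varphi(z)=(h_L/\gamma)(z-1)^\ell+\text{higher-order terms}.
\]
Put $\chi_\nu=\psi+\varphi/\nu$. Then $1/\nu+G_L=\chi_\nu/\varphi$ and $\chi_\nu(1)=1$.

The coefficient of $(z-1)^\ell$ in $\chi_\nu$ is $\psi_\ell+h_L/(\gamma\nu)$, where $\psi_\ell$ does not depend on $\nu$. Let $g$ be the smallest distance between two of the numbers $1/\nu$, $\nu\in\mathcal S$. For all but at most one $\nu\in\mathcal S$, this coefficient has modulus at least $gh_L/(2|\gamma|)\ge cL$.

On the other hand, if $z_j$ are the roots of $\chi_\nu$, then
\[
\chi_\nu(z)=\prod_j\Big(1+\frac{z-1}{1-z_j}\Big).
\]
So the same coefficient has modulus at most $2^N\max_j|1-z_j|^{-\ell}$. Hence some root $z_\nu$ satisfies $|1-z_\nu|\le CL^{-1/\ell}$.

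By coprimality, $\varphi(z_\nu)\ne0$, so $G_L(z_\nu)=-1/\nu$. In particular, the points $z_\nu$ are distinct. At most $2N$ of them are zeros of $J_LH_L$, and at most $N$ are roots of the common denominator in \eqref{cell}. By \eqref{mode}, every other $z_\nu$ is a pole of $X_{L,\nu}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}}\label{AT1}
\begin{IEEEproof}
\emph{Step 1: bounding $\ell$.} Take $a=0$ in part 1 and $a=1$ in part 2. By Lemma \ref{L1}, $J_aH_a\not\equiv0$ and $G_a\sim\gamma'(z-1)^{-\ell'}$ for some $\gamma'\ne0$ and $\ell'\ge1$. We claim that $\ell'\le2$.

Suppose that $\ell'\ge3$. Then $\zeta^{\ell'}=-\gamma'$ has a solution with $\re\zeta>0$. Near $1$ we can write $1/G_a=\phi^{\ell'}/\gamma'$, where $\phi$ is analytic, $\phi(1)=0$, and $\phi'(1)=1$. For small $\nu>0$, the point
\[
z_\nu=\phi^{-1}(\nu^{1/\ell'}\zeta)=1+\nu^{1/\ell'}(\zeta+o(1))
\]
solves $1/\nu+G_a=0$ and has $|z_\nu|>1$. A small punctured neighborhood of $1$ contains no zero of $J_aH_a$ and no pole of $E_a$. Thus $z_\nu$ is a pole of $X_{a,\nu}$.

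Take a necklace of $M'$ cells of type $a$ with loads $b_j=\cos(2\pi j/M')$. Then $\nu=2-2\cos(2\pi/M')$, which is small for large $M'$. The loads sum to zero, so the problem has a minimizer and is covered by the hypothesis. But by \eqref{mode} the estimate of hub $0$ is unbounded. This contradiction proves the claim.

In part 1 we have $\ell+1\le\ell'$, so $\ell=1$. In part 2 we have $\ell=\ell'\le2$.

\emph{Step 2: the time constant.} Use $\mathcal G_M$, where $M=6N+6$, with all cells of type $L$. For $t=1,\dots,3N+3$, take the loads $b_j=L\cos(2\pi tj/M)$. Up to additive constants, these are elementary problems with $|c_i|\le1$ and $x^*=0$. Their eigenvalues $\nu=2-2\cos(2\pi t/M)$ are distinct and do not depend on $L$. The estimate $x_\nu^k$ of hub $0$ has transform $LX_{L,\nu}$. By Lemma \ref{L2}, all but at most $3N+1$ of these problems have $T\ge cL^{1/\ell}$. This proves part 2.

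\emph{Step 3: the summed error.} Let $\ell=1$. By \eqref{mode} and \eqref{lead}, for $\nu\ne\nu'$,
\begin{align*}
X_{L,\nu}-X_{L,\nu'}&=\frac{(1/\nu-1/\nu')J_LH_L}{(1/\nu+G_L)(1/\nu'+G_L)}\\
&\sim\frac{1/\nu-1/\nu'}{\gamma}\,(z-1).
\end{align*}
Divide by $1-z^{-1}$ and let $z\downarrow1$. This gives
\[
\sum_k|x_\nu^k|+\sum_k|x_{\nu'}^k|\ge\frac{L}{|\gamma|}\Big|\frac1\nu-\frac1{\nu'}\Big| .
\]
Hence all but at most one of the problems have summed error at least $cL$. At most $3N+2$ of the $3N+3$ problems have been excluded, so one of them satisfies both bounds of part 1.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{AT2}
\begin{IEEEproof}
The two-agent test networks have gap $W_{12}\ge1/4$. Every problem used in Lemma \ref{L1} has total curvature at least $\max_iL_i$, so it belongs to some $\mathcal P(L,1)$. Both parts of that lemma therefore apply. The denominator of $G_0$ has degree at most $D$, so $1\le\ell\le D-1$.

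Consider a triangle whose edges all have weight $w\in[\frac14,\frac13]$. Its gap is $3w/2\ge1/4$. Give the agents the types $(L,L,1)$ and the loads $(L,-L,0)$, so that $x^*=0$. By symmetry and linearity, the states of agents 1 and 2 are opposite and the state of agent 3 stays zero. Thus $u_1=3wp_1$, and \eqref{cell} gives $\hat x_1=LX_{L,3w}$.

Apply Lemma \ref{L2} to a fixed set of $3D+2$ values of $w$. For every $L$, one of them gives $T\ge cL^{1/\ell}\ge cL^{1/(D-1)}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}\label{AT3}
\begin{IEEEproof}
Number the agents so that $\mathcal I=\{1,\dots,q\}$. Call a function of $(L_1,\dots,L_q)\in[1,\infty)^q$ \emph{separable} if it is a finite sum of products of functions of one variable. Separable functions form an algebra.

Take $c_1=1/L_1$ and $c_i=0$ for $i\ne1$. Then $x^*=1/h$, where $h=m-q+L_1+\dots+L_q$. Each operation of an agent is affine, and its coefficients depend on at most one of the $q$ variables. Hence the entries of $A$, the constant term of the iteration, and the output coefficients are separable. By Cramer's rule, $\hat x_1=\psi/\chi$, where $\chi(z)=\det(zI-A)$ and both polynomials have separable coefficients.

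Let $e$ be the multiplicity of the eigenvalue $1$. Let $\psi_e$ and $\chi_e$ be the coefficients of $(z-1)^e$ in the two polynomials. Since $\hat x_1\to1/h$,
\[
\chi_e=\prod_{\mu\ne1}(1-\mu)=h\,\psi_e .
\]
The assumption on the spectrum gives $|\chi_e|\le2^{mD}$. So $\psi_e$ is separable, and $|\psi_e|\le2^{mD}/L_i$ for each $i\le q$.

Let $\mathcal F_i$ be the span of the functions of $L_i$ obtained from $\psi_e$ by fixing the other variables. It is finite-dimensional by separability. Each of its elements is bounded by a constant times $1/L_i$. Point evaluations span the dual of $\mathcal F_i$, so there are finitely many points $t_{i,j}$ and functions $\phi_{i,j}\in\mathcal F_i$ with
\[
\phi=\sum_j\phi(t_{i,j})\phi_{i,j}\qquad\text{for all }\phi\in\mathcal F_i .
\]
Applying this identity in each variable in turn gives
\[
\psi_e=\sum_{j_1,\dots,j_q}\psi_e(t_{1,j_1},\dots,t_{q,j_q})\prod_{i=1}^q\phi_{i,j_i}(L_i).
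\]
Therefore $|\psi_e|\le C/(L_1\cdots L_q)$. If all $q$ variables equal $L$, then $|\chi_e|=h|\psi_e|\le CL^{1-q}$. The last assertion follows because the product has at most $mD$ factors.
\end{IEEEproof}

\section{Proof of Lemma \ref{L3}}\label{AL3}
\begin{IEEEproof}
Number the agents so that $\epsilon_1=\epsilon$. Put $t_i=\epsilon_i/\epsilon\ge1$ and $\zeta_j=s/(\alpha^j\epsilon)$ for $1\le j<d$. Then
\begin{equation}\label{ratio}
Y_i=\frac s{\epsilon_i}\prod_j\frac{\zeta_j}{\zeta_j+t_i},\qquad
\frac{Y_i}{Y_1}=\frac1{t_i}\prod_j\frac{\zeta_j+1}{\zeta_j+t_i}.
\end{equation}
We use three regions:
\begin{itemize}
\item[(I)] $0<|s|\le\alpha^d\epsilon$;
\item[(II)] $\alpha^d\epsilon\le|s|\le a\epsilon$ and $|z|\ge1-\eta\epsilon$;
\item[(III)] $|s|\ge a\epsilon$ and $|z|\ge1-\eta\epsilon$.
\end{itemize}
In (II) and (III) we have $\eta\epsilon\le a|s|/2$. Expanding $|1+s|^2$ there gives
\begin{equation}\label{sector}
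\re s\ge-\eta\epsilon-\tfrac12|s|^2\ge-\tfrac12(a+|s|)|s| .
\end{equation}
In particular, $\re s\ge-a|s|$ in (II). In (I), every $|\zeta_j|$ is at most $\alpha$.

\emph{Step 1: moduli in (I) and (II).} If $\re\zeta_j\ge-1/2$, then both $j$-th factors in \eqref{ratio} have modulus at most $1$. Otherwise we are in (II). Then $|\zeta_j+1|\le|\zeta_j|$ and $|\zeta_j+t_i|^2\ge(1-a)|\zeta_j|^2$. Since $(1-a)^{-d/2}\le2$, we conclude that
\begin{equation}\label{mod}
|Y_i|\le2|s|/\epsilon_i\le2a,\qquad |Y_i|\le2|Y_1|/t_i .
\end{equation}

\emph{Step 2: phases in (I) and (II).} We claim that $\re(Y_i/Y_1)\ge-1/(2m)$. If $t_i\ge4m$, this follows from \eqref{mod}. So let $t_i<4m$. By conjugation, assume $\operatorname{Im}s\ge0$. Then
\[
0\le\arg(\zeta_j+t_i)\le\arg(\zeta_j+1)\le\arg\zeta_j .
\]
Let $\theta_j\ge0$ be the argument of $(\zeta_j+1)/(\zeta_j+t_i)$. There are three cases.
\begin{itemize}
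\item If $|\zeta_j|\le a^2$, then $\theta_j\le\arg(1+\zeta_j)\le2|\zeta_j|$.
\item If $|\zeta_j|\ge a^{-2}$, then $\theta_j\le|\arg(1+t_i/\zeta_j)|\le8m/|\zeta_j|$.
\item Since $\zeta_{j+1}/\zeta_j=a^{-4}$, at most one index is in neither case. This can happen only in (II), and then $\theta_j\le\arg s\le\frac\pi2+2a$.
\end{itemize}
Summing the two geometric series gives
\[
\sum_j\theta_j\le\tfrac\pi2+2a+4a^2+16ma^2\le\tfrac\pi2+3a .
\]
With \eqref{mod}, this yields $\re(Y_i/Y_1)\ge-6a\ge-1/(2m)$, as claimed. Consequently,
\begin{equation}\label{sum}
\Big|\sum_iY_i\Big|\ge\tfrac12|Y_1| .
\end{equation}

\emph{Step 3: the inverse in (I) and (II).} Let $(V+Y)y=b$, and write $y=c\one+y_\perp$ with $y_\perp\perp\one$. By \eqref{mod}, $\sigma|y_\perp|\le|b|+2a|y|$. Multiplying the equation by $\one\tr$ and using \eqref{mod} and \eqref{sum} gives
\[
\tfrac12|c||Y_1|\le\sqrt m\,\big(|b|+2|Y_1||y_\perp|\big).
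\]
Hence
\[
|y|\le\frac{2m|b|}{|Y_1|}+5m|y_\perp|\le\Big(\frac{2m}{|Y_1|}+\frac{5m}\sigma\Big)|b|+\frac{|y|}4 .
\]
Thus $\|(V+Y)^{-1}\|\le C/|Y_1|$. If also $|s|\ge\alpha^d\epsilon$, then every $|\zeta_j|\ge\alpha^d$, so $|Y_1|\ge c$ by \eqref{ratio}. In that case $\|(V+Y)^{-1}\|\le C$.

\emph{Step 4: the inverse in (III).} Here $|s+\alpha^j\epsilon_i|\ge|s|/2$. This is clear if $|s|\ge1/2$, and it follows from \eqref{sector} otherwise. Each factor of the product in \eqref{PY} therefore has modulus at most $2$ and differs from $1$ by at most $2\alpha^j\epsilon_i/|s|$. Telescoping the product gives
\begin{equation}\label{high}
|Y_i|\le\frac{2^d|s|}{\epsilon_i},\qquad\Big|Y_i-\frac s{\epsilon_i}\Big|\le\sum_{j\ge1}(2\alpha)^j\le4\alpha .
\end{equation}

For a complex unit vector $y$, put $A_1=y^*Vy\in[0,1]$, $A_2=y^*\mathcal E^{-1}y\ge1$, and $t=A_1/A_2\in[0,1]$. We have
\[
|s+t|\ge|z|-(1-t)\ge t-\tfrac14|s|,\qquad |s+t|\ge|s|-t .
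\]
Averaging these bounds with weights $2/3$ and $1/3$ gives $|s+t|\ge(t+|s|)/6$. Hence
\[
|A_1+sA_2|\ge\tfrac16\big(\sigma|y_\perp|^2+a|y_1|^2\big)\ge\frac a{18m}.
\]
The last step uses $a\le\sigma$ and $1=|y|^2\le3m(|y_1|^2+|y_\perp|^2)$. Since $4\alpha\le a/(36m)$, \eqref{high} gives $|y^*(V+Y)y|\ge a/(36m)$. Thus $\|(V+Y)^{-1}\|\le36m/a$.

\emph{Step 5: the bound on $R$.} On (II), on (III), and on the circle $|s|=\alpha^d\epsilon$, we have bounded both $(V+Y)^{-1}$ and $Y\mathcal E/s$. So $\|P\mathcal E/s\|\le C$ there. Also $\pi_i\epsilon_i\le t_i^{-d}\epsilon_i\le\epsilon$, so $\|\Pi\mathcal E/s\|\le m\alpha^{-d}$. Therefore $\|R\|\le C_0$ on these sets.

In (I), Step 3 and \eqref{mod} show that $P$ is bounded. Hence it extends analytically to $z=1$. From $VP=Y(I-P)$ we get $VP(1)=0$, so all rows of $P(1)$ are equal. The same identity gives $\one\tr Y(I-P)=0$. Since $Y_i/Y_1\to t_i^{-d}=L_i/L_1$, it follows that $\pi\tr P(1)=\pi\tr$. Thus $P(1)=\Pi$, and $R$ is analytic on the disc $|s|\le\alpha^d\epsilon$. The maximum principle extends the bound to this disc.
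\end{IEEEproof}

\section{Proof of Theorem \ref{T4}}\label{AT4}
\begin{IEEEproof}
Put $T_i(x)=x-\nabla f_i(x)/L_i$ and $\tilde T_i=T_i-T_i(x^*)$. Cocoercivity gives
\[
|\tilde T_i(x)|^2\le|x-x^*|^2-\frac{\langle\nabla f_i(x)-\nabla f_i(x^*),x-x^*\rangle}{L_i},
\]
and it also shows that $T_i$ is nonexpansive. Averaging with the weights $\pi_i$ and using the strong convexity of $\sum_if_i$, we obtain
\begin{equation}\label{contr}
\sum_i\pi_i|\tilde T_i(x)|^2\le(1-2\delta)^2|x-x^*|^2 ,
\end{equation}
because $1-1/(m\kappa)=1-4\delta\le(1-2\delta)^2$.

Let $\rho=1-\delta\omega\epsilon$ and fix a horizon $K$. For sequences, write $\|y\|_\rho^2=\sum_{k=0}^K\rho^{-2k}|y^k|^2$. Define
\begin{gather*}
\bar v=\sum_i\pi_iv_i,\qquad e_i=x_i-\bar v,\\
\tilde v_i=v_i-T_i(x^*),\qquad r_i=v_i-T_i(x_i).
\end{gather*}
Put $Z=\|\bar v-x^*\|_\rho$, $E=\|e\|_\rho$, and $B=R_0\sqrt{2/(\omega\epsilon)}$.

Since $v^0=0$ and $v^+-v=-\omega\mathcal Er$, we have $\hat e=-\omega R\hat r$. Moreover, $\rho\ge1-\eta\epsilon$. Lemma \ref{L3}, Parseval's identity on $|z|=\rho$, and causality give
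\begin{equation}\label{gain}
E\le\omega C_0\|r\|_\rho .
\end{equation}

The last line of \eqref{casc} is $\tilde v_i^+=(1-\omega\epsilon_i)\tilde v_i+\omega\epsilon_i\tilde T_i(x_i)$. In the norm $\|\cdot\|_\rho$, this filter has gain at most
\[
\frac{\omega\epsilon_i}{\rho-1+\omega\epsilon_i}\le\frac1{1-\delta}.
\]
Its free response has norm at most $B$, since $|\tilde v_i^0|\le R_0$. Hence
\begin{equation}\label{vi}
\|\tilde v_i\|_\rho\le\frac{\|\tilde T_i(\bar v)\|_\rho+E}{1-\delta}+B .
\end{equation}

Optimality of $x^*$ gives $\bar v-x^*=\sum_i\pi_i\tilde v_i$. Average \eqref{vi} with the weights $\pi_i$, and apply the Cauchy--Schwarz inequality and \eqref{contr}. This yields $(1-\delta)Z\le(1-2\delta)Z+E+B$, that is,
\[
Z\le(E+B)/\delta .
\]
Since $r_i=\tilde v_i-\tilde T_i(x_i)$ and $\delta\le1/4$, \eqref{vi} also gives
\[
\|r_i\|_\rho\le3(Z+E)+B\le4(E+B)/\delta .
\]
By \eqref{gain} and the choice of $\omega$, we get $E\le(E+B)/2$, so $E\le B$. Therefore
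\[
\|x_i-x^*\|_\rho\le Z+E\le3B/\delta
\]
for every $K$. Thus $|x_i^k-x^*|\le3B\rho^k/\delta$, and the theorem follows from $\epsilon\ge L^{-1/d}$.
\end{IEEEproof}

\end{document}
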